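# A Near-Optimal Regret–Violation Trade-off for Communicating MDPs with Peak Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Many dynamic systems run without restarts and must respect a constraint at every step. We study such a peak-constrained Markov decision process (PCMDP) on one trajectory of $T$ steps. There are $S$ states and $A$ actions, the transitions are unknown, and bounded rewards and constraint values are observed without noise. Besides feasibility, we assume only that any state can be reached from any other in $D$ expected steps with $\Gamma$ expected violation. We show that if the total violation is limited to $U$, the minimax regret against the best feasible policy is, up to logarithmic factors,
$$\sqrt{DSAT}+\frac{\Gamma SAT}{U}.$$
This holds for $T\gtrsim DS^3A$ and $U\gtrsim(1+\Gamma)S^2A\log^3(SAT)$, when $S\ge6$, $A\ge8$ and $D\ge2\log_2S$. For $\Gamma>0$, violation $T^{1/2-\phi}$ therefore costs regret $T^{1/2+\phi}$, and polylogarithmic violation forces almost linear regret. The upper bound is attained by a polynomial-time, model-based algorithm with deterministic policies. It needs no Slater condition and no known safe action, and it also bounds regret and violation on every time window.

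## 1. Introduction

A peak constraint must hold at every step, rather than on average. An agent that does not know its environment will break such a constraint occasionally, and the basic question is how much reward it must give up to break it rarely. Bai, Aggarwal and Gattami (2020) studied this question for episodic problems by subtracting a fixed penalty from the reward. For deterministic policies, their Theorem 2 states regret $\tilde O(T^{1/2+\phi})$ and violation $O(T^{1-\phi})$. They asked whether a loss of this kind is necessary.

In episodic problems the trade-off can be avoided by eliminating unsafe actions (Xiong et al., 2023). There, however, the agent is returned to its initial state for free after every episode. A battery or a production line is not. Consider a transmitter that must always send at some minimum power, and whose harvested energy rarely exceeds that minimum. It can refill its battery quickly by staying silent, which violates the constraint, or safely by waiting a very long time. Such a system has a small diameter, but its safe part can have an arbitrarily large one. Eliminating unsafe actions then leaves a problem with no useful regret bound.

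**Contributions:** We determine the trade-off between regret and violation for finite communicating PCMDPs without restarts. It is governed by the diameter $D$ and a *violation diameter* $\Gamma$, the expected violation needed to travel between two states in time $D$.

For any tolerated violation rate $\xi$, we give an algorithm with violation $\xi T+\tilde O((1+\Gamma)S^2A)$ and regret
$$\tilde O\big(\sqrt{DSAT}+\Gamma SA/\xi+DS^2A\big)$$
(Theorem 1). Apart from logarithms, the constraints thus add a term that does not grow with $T$. The algorithm raises and lowers its penalty, and the violations that raise the penalty pay for the harder learning problem that follows.

We then prove a lower bound for all algorithms, even randomized ones that know the reward and constraint functions (Theorem 2). In the parameter range given in the abstract, the two bounds match up to logarithms in $S,A,D,\Gamma,T$ and $U$ (Theorem 3). So in continuing problems the trade-off is real, and randomized policies improve it by at most logarithmic factors. Unlike the algorithm of Bai et al., ours stores transition counts.

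## 2. Related Work

**Online Convex Optimization with Constraints**: Jenatton et al. (2016) obtained a tunable trade-off between regret and violation. Yu and Neely (2020) achieved $O(\sqrt T)$ regret with bounded violation under a Slater condition. Sinha and Vaze (2024) use a penalty that grows exponentially with the accumulated violation. Our penalty rule is in the same spirit. In an MDP there is an added difficulty: the penalty determines the span of the value function, and every change of policy can cost that span.

**Reinforcement Learning with Peak Constraints**: Gattami (2019) studied asymptotic convergence for discounted and average rewards under recurrence assumptions. Castellano et al. (2021) learn a barrier function that marks unsafe actions. For episodic problems with state constraints, Xiong et al. (2023) obtain $\tilde O(\sqrt T)$ regret, with polylogarithmic violation when unsafe states are separated by a gap. Wei et al. (2024) use an increasing penalty in episodic linear MDPs with noisy costs and a safe action at every state.

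**Average-Reward Constrained MDPs**: Chen et al. (2022) obtain $\tilde O(\sqrt T)$ regret and $\tilde O(1)$ violation for ergodic MDPs under a Slater condition. For weakly communicating MDPs they bound both quantities by $\tilde O(T^{2/3})$, or by $\tilde O(\sqrt T)$ with an inefficient algorithm. Yu, Baek and Lee (2026) and Yu, Bae and Lee (2026) continue this line through strong duality and state augmentation. A peak constraint asks a nonnegative cost to vanish, so it is never strictly feasible. We know of no earlier result in this setting that gives $o(\sqrt T)$ violation with sublinear regret uniformly over communicating MDPs, or a lower bound on the product of the two.

**Regret Bounds without Constraints**: The rate $\sqrt{DSAT}$ is a lower bound (Jaksch et al., 2010), and it is attainable efficiently for large $T$ (Boone and Zhang, 2024). Our fixed-penalty subroutine is not new in design. It follows Zamir et al. (2026), and combines discounting and span clipping (Fruit et al., 2018; Hong et al., 2025) with the monotone bonus of Zhang et al. (2021). Its variance analysis follows these works and Tarbouriech et al. (2021). We reprove its guarantee because we need interrupted runs, arbitrary windows and explicit dependence on the penalty. Our hard instances extend those of Jaksch et al.

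## 3. Problem Formulation and Assumptions

A continuing PCMDP has a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, a transition kernel $P$, a reward $r$, constraint functions $f_1,\dots,f_I$ and an initial state $s_1$. The functions $P$, $r$ and $f_i$ are unknown. At step $t\le T$, where $T\ge2$, the agent chooses $a_t$ and observes $r(s_t,a_t)$, the values $f_i(s_t,a_t)$, and $s_{t+1}\sim P(\cdot\mid s_t,a_t)$.

A pair $(s,a)$ is *safe* if $f_i(s,a)\ge0$ for all $i$. Violation is measured by a function $g(s,a)$ that is computed from the constraint values and vanishes exactly on safe pairs. Examples are the indicator of an unsafe pair and, when $|f_i|\le1$, the average of $|\min\{f_i,0\}|$ over $i$. We write $r_t=r(s_t,a_t)$ and $g_t=g(s_t,a_t)$. Policies may be randomized and may depend on the history.

**Assumption 1.** The functions $r$ and $g$ take values in $[0,1]$.

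**Assumption 2 (Feasibility).** From some starting state, some policy uses only safe pairs for $T$ steps with probability 1.

**Assumption 3 (Communication).** There are $D\ge1$ and $\Gamma\in[0,D]$ such that, for all $s\ne s'$, some policy started at $s$ reaches $s'$ in expected time at most $D$ and with expected total violation at most $\Gamma$.

Every communicating MDP of diameter $D$ satisfies Assumption 3 with $\Gamma=D$. Some states may have no safe action, and the safe actions need not connect the states.

The benchmark is
$$\textbf{Original PCMDP:}\qquad T\rho^*=\sup_{s,\pi}\ \mathbf E_{s,\pi}\Big[\sum_{t=1}^Tr_t\Big]\quad\text{s.t.}\quad g_1=\dots=g_T=0\ \text{ w.p. }1 .$$
A *window* is a set $\mathcal J\subseteq[T]$ of consecutive steps. We define
$$\mathrm{Reg}(\mathcal J)=\sum_{t\in\mathcal J}(\rho^*-r_t),\qquad \mathrm{Vio}(\mathcal J)=\sum_{t\in\mathcal J}g_t .$$

**Remark 1.** The benchmark may choose its starting state. Hence $\rho^*$ is at least the long-run average reward of any stationary policy that is safe forever: start that policy from the stationary distribution of its best reachable recurrent class. As in Bai et al., regret is signed, so reward above $\rho^*$ counts in the agent's favor.

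**Definition 1.** Fix $S,A,D,\Gamma,T$, and let $\mathcal M$ be the class of PCMDPs satisfying Assumptions 1–3. The *minimax regret with violation budget $U$* is
$$\mathcal R(U)=\inf\ \sup_{\mathcal M}\ \mathbf E[\mathrm{Reg}([T])],$$
where the infimum is over algorithms with $\mathbf E[\mathrm{Vio}([T])]\le U$ on every member of $\mathcal M$.

Throughout, $p\in(0,1)$ is a failure probability and
$$\ell=\ln(16S^2AT^4/p),\qquad \kappa=SA\ell^2,\qquad \gamma=1-1/T .$$
Note that $\ell\ge2+\log_2T$. For $w\in\mathbb R^{\mathcal S}$, let $\mathrm{sp}(w)=\max w-\min w$. For a distribution $q$ on $\mathcal S$, let $qw$ and $\mathrm{Var}_q(w)$ be the mean and variance of $w$. The notation $O(\cdot)$ hides only universal constants in formal statements and proofs.

## 4. Proposed Algorithm

For a penalty $\eta>0$, define the modified reward $R_\eta=r-\eta g$ and the unconstrained problem
$$\textbf{Modified MDP:}\qquad W^*_\eta(s)=\max_\pi\ \mathbf E_{s,\pi}\Big[\sum_{t\ge1}\gamma^{t-1}R_\eta(s_t,a_t)\Big].$$
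Then $W_\eta^*\le T$, and $W^*_\eta(s)=\max_a\{R_\eta(s,a)+\gamma P_{s,a}W^*_\eta\}$. The first lemma relates the two problems.

**Lemma 1.** We have $\mathrm{sp}(W^*_\eta)\le D+\eta\Gamma$ and $\min W^*_\eta\ge T\rho^*-2(D+\eta\Gamma)$.

*Proof.* Let $s'$ maximize $W^*_\eta$. From $s\neq s'$, follow the policy of Assumption 3 for the $\tau$ steps needed to reach $s'$, and then act optimally. This gives
$$W^*_\eta(s)\ge-\eta\Gamma+\mathbf E[\gamma^\tau]\,W^*_\eta(s').$$
The first claim follows from $1-\gamma^\tau\le\tau/T$ and $W_\eta^*\le T$.

On safe pairs, $r(s,a)\le W^*_\eta(s)-P_{s,a}W^*_\eta+P_{s,a}W^*_\eta/T$. Summing along a feasible policy and taking expectations gives
$$T\rho^*\le\mathrm{sp}(W^*_\eta)+\max W^*_\eta=2\,\mathrm{sp}(W^*_\eta)+\min W^*_\eta .\qquad\blacksquare$$

We first describe a *learner* with a fixed penalty $\eta$ and a span bound $B$. It counts its own visits $N(s,a)$. Let $n(s,a)$ be the largest power of two not exceeding $N(s,a)$, with $n(s,a)=0$ for an unvisited pair. Let $\hat P_{s,a}$ be the empirical distribution of the first $n(s,a)$ transitions from $(s,a)$. Define
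$$\beta(q,w,n)=\max\Big\{3\sqrt{\mathrm{Var}_q(w)\,\ell/n},\ 9B\ell/n\Big\},$$
$$Q_w(s,a)=\begin{cases}R_\eta(s,a)+\gamma\big[\hat P_{s,a}w+\beta(\hat P_{s,a},w,n(s,a))\big],&n(s,a)\ge1,\\ 1+\gamma\max w,&n(s,a)=0,\end{cases}$$
$$(\mathcal Tw)(s)=\min\Big\{\max_aQ_w(s,a),\ B+\min_{s'}\max_aQ_w(s',a)\Big\}.$$
To *plan*, the learner starts from $w\equiv T$ and repeats $w\leftarrow\mathcal Tw$ until $\|\mathcal Tw-w\|_\infty\le1/T$. It then stores $W=w$ and a deterministic policy that is greedy for $Q_W$. The next lemma shows that planning terminates.

**Lemma 2.** The operator $\mathcal T$ maps $\{w:\mathrm{sp}(w)\le B\}$ into itself. On this set it is monotone and is a $\gamma$-contraction in the maximum norm.

*Proof.* The first claim holds by construction. For monotonicity, let $w\ge w'$ and put $F(w)=qw+\beta(q,w,n)$. It suffices to show $F(w)\ge F(w')$. This is immediate if the second term of $\beta$ attains the maximum at $w'$.

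Otherwise $\sigma:=\sqrt{\mathrm{Var}_q(w')}>3B\sqrt{\ell/n}$. The convex function $qw+3\sqrt{\mathrm{Var}_q(w)\ell/n}$ lies below $F$ and equals it at $w'$. Its partial derivatives at $w'$ are
$$q(s)\Big[1+3\sqrt{\ell/n}\,\frac{w'(s)-qw'}{\sigma}\Big]\ge0 ,$$
so again $F(w)\ge F(w')$. Finally, $\mathcal T(w+c)=\mathcal Tw+\gamma c$ for constants $c$. Together with monotonicity, this gives the contraction. ∎

The full algorithm takes a violation rate $\xi\in(0,1]$ and bounds $\bar D\ge D$ and $\bar\Gamma\ge\max\{1,\Gamma\}$. It keeps one learner for each *level* $k=0,1,\dots$, with parameters
$$\eta_k=2^k\bar D/\bar\Gamma,\qquad B_k=2\eta_k\bar\Gamma .$$
Time is divided into *rounds*, with violation quota $m$ and maximal length $L$ given by
$$m=128C_0^2\,\bar\Gamma S\kappa,\qquad L=\lceil4m/\xi\rceil .$$
Here $C_0\ge1$ is the universal constant of Lemma 3 below. These choices satisfy
$$B_k\ge\max\{D+\eta_k\Gamma,\ 1+\eta_k\},\qquad C_0^2B_kS\kappa=\frac{\eta_km}{64},\qquad L\le\frac{5m}{\xi}.\tag{1}$$

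> **Algorithm 1: Adaptive-Penalty Value Iteration**
>
> 1. Set $k\leftarrow0$ and open a round. For $t=1,\dots,T$, execute lines 2–6.
> 2. If learner $k$ has not been used before, create it with zero counts and let it plan.
> 3. Take the action of learner $k$ at $s_t$, and observe $r_t$, $g_t$ and $s_{t+1}$.
> 4. Give the observation to learner $k$ only. If its count $N(s_t,a_t)$ is now a power of two, let it plan again.
> 5. If the violation in the current round is at least $m$, close the round as an *up round*, set $k\leftarrow k+1$, and open a new round.
> 6. Otherwise, if the round has lasted $L$ steps, close it as a *down round*, set $k\leftarrow\max\{k-1,0\}$, and open a new round.

Lines 2–4 run the learner of the current level, which keeps its data while other levels are active. Line 5 doubles the penalty when violations are frequent, and line 6 halves it when they are rare. Each learner replans at most $SA\ell$ times, and by Lemma 2 each plan takes $O(T\log(TB_k\ell))$ iterations. The number of arithmetic operations is therefore polynomial.

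## 5. Regret Analysis

We first bound the regret of one learner. We then show that the penalty stays bounded and that the up rounds pay for all changes of level. These facts give the upper bound, which we complement with a lower bound.

For a window $\mathcal J$, let $\mathcal J_k$ be the set of its steps played at level $k$. Put $T_k=|\mathcal J_k|$ and $G_k=\sum_{t\in\mathcal J_k}g_t$. Let $M_k$ be the number of maximal runs of consecutive steps in $\mathcal J_k$.

**Lemma 3.** There is a universal constant $C_0\ge1$ such that, for any rule that selects levels $k<T$ from the history, the following event $\mathcal E$ has probability at least $1-p$. For all windows $\mathcal J$ and all levels $k$,
$$\sum_{t\in\mathcal J_k}(\rho^*-r_t)+\frac{\eta_k}2G_k\le C_0\sqrt{\kappa(D+\eta_k\Gamma)T_k}+C_0B_kS\kappa M_k .$$

*Proof.* See Appendix C. ∎

With a single penalty $\eta\in[1,T]$, this lemma gives regret of order $\sqrt{\eta T}$ and violation of order $T/\eta$, which balance only at $T^{2/3}$. Algorithm 1 does better because it uses a large penalty only after the term $\eta_kG_k/2$ has become large.

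**Lemma 4.** On $\mathcal E$, every level $k\ge1$ reached by Algorithm 1 satisfies $\eta_km\le6\min\{L,T\}$ and $k\le\ell-1$.

*Proof.* Apply Lemma 3 to an up round at level $j$, of length $\tau\le\min\{L,T\}$. Here $M_j=1$ and $G_j\ge m$. Using $\rho^*-r_t\ge-1$ and (1),
$$-\tau+\frac{\eta_jm}2\le\sqrt{\frac{\eta_jm\tau}{64}}+\frac{\eta_jm}{64}\le\frac\tau4+\frac{\eta_jm}{32}.$$
Thus $\eta_jm\le3\tau$. Level $k$ is first reached by an up round at level $k-1$, which proves the first claim. Since $\eta_0m\ge128$, we also get $2^k\le T$, and so $k\le\ell-1$. ∎

**Lemma 5.** Suppose that $\mathcal J$ begins at the first step of a round at level $k_0$. Let $u_k$ be the number of up rounds at level $k$ contained in $\mathcal J$. Then
$$\sum_k\eta_kM_k\le2\eta_{k_0}+3\sum_k\eta_ku_k .$$

*Proof.* Inside $\mathcal J$ there are at most $u_k$ moves from level $k$ to $k+1$. These alternate with moves from $k+1$ to $k$, and a downward move can come first only if $k<k_0$. Every run except the first begins with a move. Therefore
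$$M_k\le u_{k-1}+u_k+\mathbf 1\{k\le k_0\},$$
where $u_{-1}=0$. Multiply by $\eta_k$ and sum, using $\eta_{k+1}=2\eta_k$. ∎

These lemmas give the guarantee for the proposed algorithm.

**Theorem 1.** Let Assumptions 1–3 hold, let $\bar D\ge D$ and $\bar\Gamma\ge\max\{1,\Gamma\}$, and put $D'=D+\bar D\Gamma/\bar\Gamma\le2\bar D$. With probability at least $1-p$, Algorithm 1 satisfies the following for all $t\le T$ and all windows $\mathcal J$:
$$\mathrm{Reg}([t])\le O\Big(\sqrt{D'SAt\,\ell^3}+\frac{\Gamma SA\ell^3}{\xi}+\bar DS^2A\ell^2\Big),\tag{2}$$
$$\mathrm{Reg}(\mathcal J)\le O\Big(\sqrt{D'SA|\mathcal J|\,\ell^3}+\frac{\bar\Gamma S^2A\ell^3}{\xi}+\bar DS^2A\ell^2\Big),\tag{3}$$
$$\mathrm{Vio}(\mathcal J)\le\xi|\mathcal J|+512C_0^2\,\bar\Gamma S^2A\ell^3 .\tag{4}$$

*Proof.* See Appendix A. ∎

**Corollary 1.** Put $C_1=1024C_0^2$. Suppose that Assumptions 1–3 hold, $\bar D\ge D$, and
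$$C_1\max\{1,\Gamma\}S^2A\ell^3\le U\le T .$$
Run Algorithm 1 with $\xi=U/(2T)$ and $\bar\Gamma=U/(C_1S^2A\ell^3)$. With probability at least $1-p$, we have $\mathrm{Vio}([T])\le U$ and
$$\mathrm{Reg}([T])\le O\Big(\ell^3\Big[\sqrt{DSAT}+\frac{\Gamma SAT}U+\bar DS^2A\Big]\Big).$$

*Proof.* Each term of (4) equals $U/2$. In (2), the part of the first term that involves $\bar D$ is
$$\sqrt{\bar D\Gamma SAT\ell^3/\bar\Gamma}=\ell^3\sqrt{C_1\cdot\bar DS^2A\cdot\Gamma SAT/U}.$$
Apply $\sqrt{xy}\le x+y$. ∎

**Remark 2.** This tuning does not use $\Gamma$. If $T\ge D^2S^3A$, the choice $\bar D=\sqrt{T/(S^3A)}$ does not use $D$ either, and the last term becomes $\sqrt{SAT}$. Bounds (3) and (4) show that the algorithm cannot hide a long period of poor reward behind an earlier surplus, or spend its whole budget in a short burst when $\bar\Gamma$ is small.

The next theorem shows that both leading terms are necessary.

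**Theorem 2.** Let $S\ge6$, $A\ge8$, $D\ge2\log_2S$, $0\le\Gamma\le D$, $T\ge400DSA$ and $U>0$. For a universal constant $c>0$,
$$\mathcal R(U)\ge c\,\max\Big\{\sqrt{DSAT},\ \min\Big\{T,\frac{\Gamma SAT}U\Big\}\Big\}.$$
This remains true if $r$ and $g$ are known and the safe actions alone form a communicating MDP. For $\Gamma\ge1$, it remains true if $g$ is the indicator of an unsafe pair.

*Proof.* See Appendix B. ∎

**Theorem 3.** In addition to the conditions of Theorem 2, let $T\ge DS^3A$ and $2C_1\max\{1,\Gamma\}S^2A\ell^3\le U\le T$, where $\ell$ is taken with $p=1/T$. Then
$$\frac c2\Big(\sqrt{DSAT}+\frac{\Gamma SAT}U\Big)\le\mathcal R(U)\le O(\ell^3)\Big(\sqrt{DSAT}+\frac{\Gamma SAT}U\Big).$$

*Proof.* Since $\Gamma SAT/U\le T$, Theorem 2 gives the lower bound. For the upper bound, apply Corollary 1 with budget $U/2$ and $\bar D=D$, and note that $DS^2A\le\sqrt{DSAT}$. The failure event adds at most $pT=1$ to each expectation. ∎

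**Remark 3.** Fix $S,A,D$ as in Theorem 2, and let $\Gamma>0$. For $\phi\in[0,1/2)$ and large $T$, the optimal regret at violation $T^{1/2-\phi}$ is $\tilde\Theta(T^{1/2+\phi})$. If instead $\Gamma=0$, Corollary 1 gives the unconstrained rate with only $O(S^2A\ell^3)$ violation. Needing a single violation to move quickly between states thus changes the problem completely.

## 6. Application: Learning with Few Resets

Dai (2023) and Nguyen and Cheng (2023) study learning when an operator can reset the system but should be called rarely. Consider a finite MDP with a state $s_0$ from which every state can be reached in expected time at most $D-1$. It may have absorbing states and several recurrent classes. Add a reset action that leads to $s_0$, with $r=0$ and $g=1$, and let $g=0$ elsewhere. Assumption 3 then holds with $\Gamma=1$, and the feasible policies are those that never reset.

By Corollary 1, any budget of $U\in[C_1S^2A\ell^3,T]$ resets gives regret
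$$\tilde O\big(\sqrt{DSAT}+SAT/U+DS^2A\big)$$
against the best reset-free policy. No mixing assumption is needed. When $\Gamma=1$, the shortcut in Appendix B is exactly such a reset. So, under the conditions of Theorem 3, the term $SAT/U$ is also necessary here for $U$ up to a constant multiple of $\sqrt{SAT/D}$.

## 7. Conclusion

For finite communicating PCMDPs, we have shown that a violation budget $U$ costs additional regret $\tilde\Theta(\Gamma SAT/U)$ in the range of Theorem 3. Deterministic policies with an adaptive penalty attain this rate. Two questions remain. First, regret is linear for budgets below $\Gamma SA$, while our upper bound begins near $(1+\Gamma)S^2A\ell^3$, and we do not determine the rate in between. Second, we do not know whether an algorithm with $\tilde O(SA)$ memory attains the same trade-off.

## Appendix A. Proof of Theorem 1

We work on the event $\mathcal E$. By Lemma 4, at most $\ell$ levels are used.

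### A.1 Bounding the Regret

Let $\mathcal J$ begin at the first step of a round at level $k_0$. Lemma 3, together with (1) and $G_k\ge mu_k$, gives
$$\sum_{t\in\mathcal J_k}(\rho^*-r_t)\le C_0\sqrt{\kappa DT_k}+C_0\sqrt{\kappa\eta_k\Gamma T_k}+\frac{\eta_kmM_k}{64}-\frac{\eta_kmu_k}2 .\tag{5}$$
For $k\ge1$ the level changes after every round, so $T_k\le LM_k$. The inequality $\sqrt{xy}\le x+y/4$ and (1) then give
$$C_0\sqrt{\kappa\eta_k\Gamma T_k}\le\frac{\eta_kmM_k}{64}+\frac{16C_0^2\kappa\Gamma L}m\le\frac{\eta_kmM_k}{64}+\frac{80C_0^2\kappa\Gamma}\xi .$$
Sum (5) over $k$, using $\sum_k\sqrt{T_k}\le\sqrt{\ell|\mathcal J|}$:
$$\mathrm{Reg}(\mathcal J)\le C_0\sqrt{\kappa\ell D|\mathcal J|}+C_0\sqrt{\kappa\eta_0\Gamma|\mathcal J|}+\frac{80C_0^2\kappa\ell\Gamma}\xi+\frac m{32}\sum_k\eta_kM_k-\frac m2\sum_k\eta_ku_k .$$
By Lemma 5, the last two terms together are at most $\eta_{k_0}m/16$. Since $D+\eta_0\Gamma=D'$,
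$$\mathrm{Reg}(\mathcal J)\le2C_0\sqrt{\kappa\ell D'|\mathcal J|}+\frac{80C_0^2\kappa\ell\Gamma}\xi+\frac{\eta_{k_0}m}{16}.\tag{6}$$
For $\mathcal J=[t]$ we have $k_0=0$ and $\eta_0m=128C_0^2\bar DS\kappa$. This proves (2).

For a general window, remove the steps that precede the first start of a round in it (all its steps, if there is none). They contribute at most $L$. Apply (6) to the rest, and use $\eta_{k_0}m\le\max\{\eta_0m,6L\}$ from Lemma 4. Since $L=O(\bar\Gamma S\kappa/\xi)$, this proves (3).

### A.2 Bounding the Constraint Violations

Let $\mathcal J$ contain $u$ complete up rounds and $d$ complete down rounds. At most two other rounds meet $\mathcal J$. Each down round has length $L$, so $d\le|\mathcal J|/L$. An up round raises the level by one and a down round lowers it by at most one, so Lemma 4 gives $u\le d+\ell-1$.

Every round has violation at most $m+1\le2m$, and a down round has violation less than $m$. Hence
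$$\mathrm{Vio}(\mathcal J)\le2m(u+2)+md\le3md+2m(\ell+1)\le\xi|\mathcal J|+4m\ell ,$$
which is (4). ∎

## Appendix B. Proof of Theorem 2

### B.1 The Instances

Let $K=(S-1)(A-4)$, so that $K\ge20$ and $SA/3\le K\le SA$. Put
$$x_1=\max\{K/20,\ 400(1+U/\Gamma)\},\qquad x_2=\sqrt{KT/D},\qquad x=\min\{x_1,x_2\},$$
with $x_1=\infty$ if $\Gamma=0$. Define
$$\theta=\frac{x^2}{KT},\qquad \Delta=\frac x{20T}.$$
Since $T\ge400DK$, we have $x_2\ge20K$. Therefore $x\ge\max\{400,K/20\}$, and
$$\Delta\le\theta\le1/D\le1/4 .$$

Arrange $S-1$ states in a binary tree of depth $d\le\log_2S\le D/2$, and start at the root. Call the remaining state $s^+$. The actions are as follows.

- At each tree state, three safe *navigation* actions have reward $1/2$. They lead to the left child, the right child and the root. A missing child is replaced by a self-loop.
- At each tree state, $A-4$ safe *trial* actions have reward $0$. Each moves to $s^+$ with probability $\theta$ and otherwise stays.
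- At $s^+$, one safe *exit* action has reward $0$ and leads to the root. Another $A-2$ safe *holding* actions have reward $1$. Each moves to the root with probability $\theta$ and otherwise stays.
- At every state, the last action has reward $0$. If $x_1\le x_2$, it is a *shortcut*: it has $g=\min\{1,\Gamma\}$, moves to $s^+$ with probability $g/\Gamma$, and otherwise stays. If $x_1>x_2$, it is a safe self-loop.

One constraint, $f_1=-g$, describes this model, which we call instance $0$. There are $K$ trial pairs. In instance $j\in[K]$, the success probability of the $j$-th trial pair is raised to $\theta+\Delta$.

Every tree state can be reached safely in $1+d\le D$ steps. If the shortcut is present, repeating it reaches $s^+$ in expected time $\max\{1,\Gamma\}\le D$ with expected violation $\Gamma$. If it is absent, then $\theta=1/D$, and a trial action reaches $s^+$ safely in expected time at most $D$. So all instances belong to $\mathcal M$. They share $r$ and $g$, and their safe actions connect all states.

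### B.2 Comparing the Rewards

Let $h(s^+)=1/(2\theta)$ and $h=0$ elsewhere. In instance $j$, define
$$\delta(s,a)=r(s,a)+P_{s,a}h-h(s)-\tfrac12 .$$
Then $\delta=\Delta/(2\theta)$ on the $j$-th trial pair. It is zero on the other trial pairs and on navigation and holding actions. It is at most $g/(2\theta\Gamma)$ on shortcuts and is negative on all remaining actions. For every policy, telescoping gives
$$\mathbf E_j\sum_{t=1}^Tr_t=\frac T2+\mathbf E_j\sum_{t=1}^T\delta(s_t,a_t)-\mathbf E_jh(s_{T+1}).\tag{7}$$

Consider the safe policy that navigates to trial pair $j$, repeats it until it succeeds, and holds at $s^+$. Let $n_{\rm tr}$, $n_+$ and $n_{\rm nav}$ be its expected numbers of trial, holding and navigation steps. Departures from $s^+$ cannot outnumber arrivals, so $\theta n_+\le(\theta+\Delta)n_{\rm tr}$, and hence $n_+\le2n_{\rm tr}$. Since $\theta d\le1/2$, we also have
$$n_{\rm nav}\le d(1+\theta n_+)\le d+n_{\rm tr}.$$
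Thus $T\le4n_{\rm tr}+d$, and $d\le T/5$ gives $n_{\rm tr}\ge T/5$. By (7),
$$T\rho^*\ge\frac T2+\frac{\Delta T/5-1}{2\theta}.\tag{8}$$

Now fix an algorithm with expected violation at most $U$ on every instance. Let $N_j$ be the number of times it plays trial pair $j$. By (7),
$$\mathbf E_j\sum_{t=1}^Tr_t\le\frac T2+\frac{\Delta\,\mathbf E_jN_j+\omega}{2\theta},\tag{9}$$
where $\omega=U/\Gamma$ if the shortcut is present and $\omega=0$ otherwise. In both cases $1+\omega\le x/400$.

### B.3 Bounding the Information

Let $\mathbb P_j$ be the law of the trajectory in instance $j$. The chain rule and the bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ for Bernoulli laws give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\mathbf E_0N_j\cdot\mathrm{kl}(\theta,\theta+\Delta)\le2\Delta^2\,\mathbf E_0N_j/\theta .$$
By Pinsker's inequality, $\mathbf E_jN_j\le\mathbf E_0N_j+T\Delta\sqrt{\mathbf E_0N_j/\theta}$. Average over $j$, using Jensen's inequality and $\sum_jN_j\le T$:
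$$\frac1K\sum_j\mathbf E_jN_j\le\frac TK+T\Delta\sqrt{\frac T{\theta K}}=\frac TK+\frac T{20}\le\frac T{10}.$$
Choose $j$ with $\mathbf E_jN_j\le T/10$. Subtracting (9) from (8),
$$\mathbf E_j[\mathrm{Reg}([T])]\ge\frac{x/200-1-\omega}{2\theta}\ge\frac x{800\,\theta}=\frac1{800}\max\Big\{\frac{KT}{x_1},\sqrt{DKT}\Big\}.$$
Finally, $x_1\le\max\{40K,\ 800U/\Gamma\}$ and $K\ge SA/3$, which gives the claim. ∎

## Appendix C. Supporting Lemmas and Proof of Lemma 3

### C.1 Concentration

Take $n$ i.i.d. variables in an interval of length $b$, with variance $\sigma^2$ and empirical variance $\hat\sigma^2$ (normalized by $n$). We use two known bounds on the absolute error of their sample mean.

- It is at most $\sqrt{2\sigma^2\ell/n}+b\ell/n$, except with probability $2e^{-\ell}$ (Bernstein's inequality).
- It is at most $\sqrt{2\hat\sigma^2\ell/n}+3b\ell/n$, except with probability $3e^{-\ell}$ (Audibert et al., 2009, Theorem 1).

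We also use a standard form of Freedman's inequality.

**Lemma 6.** Let $\zeta_1,\dots,\zeta_T$ be martingale differences with $|\zeta_t|\le b$, and let $Z$ be the sum of their conditional variances. Except with probability $3Te^{-\ell}$,
$$\sum_t\zeta_t\le3\sqrt{\ell Z}+2b\ell .$$

*Proof.* Fix $\lambda\in(0,1/b]$. The inequality $e^y\le1+y+y^2$ for $y\le1$ gives $\mathbf E\exp(\lambda\sum_t\zeta_t-\lambda^2Z)\le1$. So $\sum_t\zeta_t\le\lambda Z+\ell/\lambda$, except with probability $e^{-\ell}$. Take a union bound over $\lambda=2^{-i}/b$ for $0\le i\le\lceil\log_2T\rceil$. If $Z\le b^2\ell$, use $\lambda=1/b$. Otherwise, since $Z\le Tb^2$, some grid point lies in $[\frac12\sqrt{\ell/Z},\sqrt{\ell/Z}]$, and we use that point. ∎

Fix a level $k$. Write $\eta=\eta_k$, $B=B_k$, $W^*=W^*_\eta$ and $B_*=D+\eta\Gamma\le B$. Put $R_t=r_t-\eta g_t$ and $P_t=P_{s_t,a_t}$. Let $W_t$ be the vector stored by learner $k$ when it acts at step $t$. Define
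$$v^*=\max W^*-W^*\in[0,B_*]^{\mathcal S},\qquad v_t=W_t-W^*-\min(W_t-W^*)\in[0,2B]^{\mathcal S}.$$

We may assume that each learner reads its transitions from $(s,a)$ off its own i.i.d. sequence. For every level $k<T$, every pair and every $n\le T$, we require that the empirical distribution $\hat P$ of the first $n$ entries and the true distribution $P$ satisfy
$$|(\hat P-P)W^*|\le\min\Big\{\beta(\hat P,W^*,n),\ \sqrt{2\mathrm{Var}_P(W^*)\ell/n}+B\ell/n\Big\},\tag{10}$$
$$|\hat P(s')-P(s')|\le\sqrt{2P(s')\ell/n}+\ell/n\quad\text{for all }s' .\tag{11}$$
For every level and window, we also require the conclusion of Lemma 6 for
$$\zeta_t=\mathbf 1\{t\in\mathcal J_k\}\big(P_tw_t-w_t(s_{t+1})\big),$$
with $(w_t,b)$ equal to each of $(W_t,B)$, $((v^*)^2,B_*^2)$ and $(v_t^2,4B^2)$.

The total failure probability is at most $(7S^2AT^2+9T^4)e^{-\ell}\le p$. We show that these requirements imply the inequality of Lemma 3.

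### C.2 Optimism and the One-Step Error

By (10), and by definition for unvisited pairs, $Q_{W^*}(s,a)\ge R_\eta(s,a)+\gamma P_{s,a}W^*$. Since $\mathrm{sp}(W^*)\le B$, this gives $\mathcal TW^*\ge W^*$. Planning starts above $W^*$, so Lemma 2 implies
$$W_t\ge W^*.\tag{12}$$

Define
$$e_t=\big(W_t(s_t)-R_t-\gamma P_tW_t\big)^+,\qquad x_t=\mathrm{Var}_{P_t}(v^*),\qquad y_t=\mathrm{Var}_{P_t}(v_t).$$
Let $n_t$ be the value of $\max\{1,n(s_t,a_t)\}$ before step $t$. The stopping rule and the greedy choice give
$$W_t(s_t)\le Q_{W_t}(s_t,a_t)+1/T .$$
For an unvisited pair, this yields $e_t\le2+\eta+B\le3B$. For a visited pair it yields
$$e_t\le\beta(\hat P,W_t,n_t)+|(\hat P-P_t)W^*|+|(\hat P-P_t)v_t|+1/T .$$
Center $v_t$ at $P_tv_t$ and apply (11) and the Cauchy–Schwarz inequality:
$$|(\hat P-P_t)v_t|\le\sqrt{2Sy_t\ell/n_t}+2BS\ell/n_t .$$
Inequality (11) also gives $\hat P(s')\le2P_t(s')+2\ell/n_t$. Since $\mathrm{Var}_{P_t}(W_t)\le2x_t+2y_t$,
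$$\mathrm{Var}_{\hat P}(W_t)\le\hat P(W_t-P_tW_t)^2\le4x_t+4y_t+2SB^2\ell/n_t .$$
Combining these bounds with (10), we obtain in both cases
$$e_t\le8\sqrt{x_t\ell/n_t}+8\sqrt{Sy_t\ell/n_t}+18BS\ell/n_t .$$

From now on, sums run over $t\in\mathcal J_k$, which we may assume is nonempty. Put
$$E=\sum e_t,\qquad X=\sum x_t,\qquad Y=\sum y_t,\qquad \Lambda=S\kappa M_k .$$
Each pair is played at most once with $n=0$ and at most $2^i$ times with $n=2^i$. Thus $\sum1/n_t\le SA(2+\log_2T)\le SA\ell$, and Cauchy–Schwarz gives
$$E\le8\sqrt{\kappa X}+8\sqrt{S\kappa Y}+18BS\kappa .\tag{13}$$

### C.3 Bounding the Variances

Cut the runs of $\mathcal J_k$ at the times when learner $k$ replans. This leaves at most $M_k+SA\ell$ intervals, and $W_t$ is constant on each. For each of the three choices of $(w_t,b)$, the sum of $w_t(s_{t+1})-w_t(s_t)$ over one interval telescopes to at most $b$. Adding the bound of Lemma 6,
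$$\sum\big(P_tw_t-w_t(s_t)\big)\le3\sqrt{\ell\sum\mathrm{Var}_{P_t}(w_t)}+4b\Lambda .\tag{14}$$

For any $v\in[0,b]^{\mathcal S}$, distribution $q$ and state $s$, we have
$$\mathrm{Var}_q(v)\le qv^2-v(s)^2+2b\,(v(s)-qv)^+,\qquad \mathrm{Var}_q(v^2)\le4b^2\,\mathrm{Var}_q(v).$$
Both hold because squaring is $2b$-Lipschitz and increasing on $[0,b]$. Let $(v,b,Z)$ be either $(v^*,B_*,X)$ or $(v_t,2B,Y)$. Applying (14) to $v^2$ gives
$$Z\le6b\sqrt{\ell Z}+4b^2\Lambda+2b\sum(v(s_t)-P_tv)^+ .$$
Since $6b\sqrt{\ell Z}\le Z/2+18b^2\ell$,
$$Z\le4b\sum(v(s_t)-P_tv)^++44b^2\Lambda .$$

The Bellman inequality $W^*(s_t)\ge R_t+\gamma P_tW^*$ and the bound $W^*\le T$ give
$$v^*(s_t)-P_tv^*\le P_tW^*/T-R_t\le1+\eta g_t .$$
The same Bellman inequality and (12) give
$$(W_t-W^*)(s_t)\le\gamma P_t(W_t-W^*)+e_t\le P_t(W_t-W^*)+e_t ,$$
so $v_t(s_t)-P_tv_t\le e_t$. Therefore
$$X\le4B_*(T_k+\eta G_k)+44B^2\Lambda,\qquad Y\le8BE+176B^2\Lambda .\tag{15}$$
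Substitute the bound on $Y$ into (13), and use $8\sqrt{8S\kappa BE}\le E/2+256BS\kappa$. This gives
$$E\le16\sqrt{\kappa X}+O(B\Lambda).\tag{16}$$

### C.4 Completing the Proof

By (12) and Lemma 1, $(1-\gamma)W_t(s_t)\ge\rho^*-2B_*/T$. By the definition of $e_t$,
$$(1-\gamma)W_t(s_t)-R_t\le e_t+\gamma\big(P_tW_t-W_t(s_t)\big).$$
Sum over $\mathcal J_k$ and apply (14) to $W_t$:
$$\sum(\rho^*-r_t)+\eta G_k\le2B_*+E+3\sqrt{2\ell(X+Y)}+4B\Lambda .$$
By (15), $\sqrt{\ell Y}\le E+O(B\Lambda)$. So by (16), the right side is $O(\sqrt{\kappa X}+B\Lambda)$. By (15) again, it is at most
$$C\sqrt{\kappa B_*T_k}+C\sqrt{\kappa B_*\eta G_k}+CB\Lambda$$
for a universal constant $C$. Finally,
$$C\sqrt{\kappa B_*\eta G_k}\le\eta G_k/2+C^2B\Lambda/2 .$$
This proves Lemma 3 with $C_0=\max\{1,\ C+C^2/2\}$. The argument did not use the rule that selects levels, so $C_0$ does not depend on $m$ or $L$. ∎
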